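# How Often Must Array-RQMC Sort? Markov Chains with an Unbounded Stopping Time

Claude

*Autonomous unpublished manuscript*

**Summary.** Array-RQMC simulates $n$ copies of a Markov chain and sorts them at each step, whereas classical randomized quasi-Monte Carlo (RQMC) never lets the copies interact. We determine how much interaction the sample average needs in order to improve on the Monte Carlo rate when the number of steps is unbounded. For a regenerative cycle of any stable $M/M/1$ queue, or of a $GI/G/1$ queue with regular densities, array-RQMC has variance $O(n^{-3/2})$, and $O(\log n)$ sorts suffice. With $o(\log n)$ sorts at predetermined steps, the variance on the same queue is at least $n^{-1-o(1)}$, for every sorting rule and every point set scrambled in base 2. For the class of monotone chains on the line with costs of bounded variation and survival probabilities $O(e^{-\gamma j})$, we obtain a sharp trade-off that covers all randomizations. With $K=o(\log n)$ rounds of interaction, the minimax mean square error is $n^{-1}\exp(-(1+o(1))\alpha_K\sqrt{\gamma\ln n})$, where $\alpha_0=1$ and $\alpha_{K+1}=\alpha_K+1/\alpha_K$.

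## 1 Introduction

The array-RQMC method of L'Ecuyer, Lécot, and Tuffin [9], which grew out of the deterministic method of [8], estimates the expected cost accumulated by a Markov chain up to a stopping time. It advances $n$ copies of the chain together and sorts them before assigning them the next RQMC points. The experiments in [9], on an $M/M/1$ queue, suggest three things. The variance decreases much faster than with classical RQMC, where one high-dimensional point drives each path. The gain shrinks when the sorts are made less frequent. A growing gain over Monte Carlo (MC) persists for a regenerative cycle, whose length is unbounded.

The rates proved since then, as far as we know, are upper bounds for a fixed number of steps. They include $O(n^{-3/2})$ for one-dimensional monotone chains with stratification [10] or scrambled nets [3], $o(n^{-1})$ with a Hilbert sort [4], and $O(n^{-4/3})$ for one-dimensional Metropolis–Hastings chains [3]. For classical RQMC, the bound $O(n^{-1-1/s})$ holds for indicators of regular sets in dimension $s$ [5]. Such bounds cannot show that sorting is needed, since better points might do as well without it. Ho and Owen [6] recently observed a large gap between the two methods for another stopped chain, the walk on spheres, and note that the theory does not explain it.

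In this paper, we prove that sorting is needed and we find how often. Our main results are the following.

- **A single queue** (Theorem 3). Take the regenerative example of [9], or any $GI/G/1$ queue satisfying the conditions of Section 4.1. Among methods whose points are scrambled in base 2 and whose sorting times are fixed in advance, the variance of the sample average can beat MC by a power of $n$ if and only if the number of sorts is at least of order $\log n$. The points and the sorting rule may be designed for that particular queue. In particular, no scrambled point set gives classical RQMC a polynomial gain on it.
- **All randomizations** (Theorem 2). For monotone chains on the line, with costs of bounded variation and survival probabilities $O(e^{-\gamma j})$, the best gain that a sample average can guarantee with $K=o(\log n)$ rounds is $\exp((1+o(1))\alpha_K\sqrt{\gamma\ln n})$. The constants are $2,\ 5/2,\ 29/10,\dots$, and $\alpha_K\sim\sqrt{2K}$. The case $K=1$ is classical RQMC.

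Several tools are borrowed. The Haar analysis of scrambling is due to Owen [12], and the martingale decomposition is standard for particle methods (see, e.g., [3]). Theorem 1 extends the $n^{-3/2}$ bounds of [3, 10] to unbounded stopping times. In Theorem 2, the upper bound uses a random rule conditioned to have no short dual vector, an idea of Bakhvalov (see [7]). Its lower bound adapts the classical estimates for half-space discrepancy [1, 2]. The choice of a scale in Lemma 6 is in the spirit of the entropy decrement argument [13].

Section 2 defines the model and the methods being compared. Section 3 treats general monotone chains, and Section 4 treats the queue.

## 2 Array-RQMC with a Limited Number of Sorts

### 2.1 Markov Chain Model

The state space is $\mathbb R\cup\{\dagger\}$, where $\dagger$ is absorbing and is the smallest state. The chain and its total cost are

$$X_0=x_0,\qquad X_j=\varphi_j(X_{j-1},U_j),\qquad Y=\sum_{j\ge1}c_j(X_j),$$

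where the *inputs* $U_j$ are i.i.d. uniform on $[0,1)$ and $c_j(\dagger)=0$. We want $\mu=E[Y]$.

The chain is *monotone* if each $\varphi_j(x,u)$ is nondecreasing in $x$ and monotone in $u$, in a direction that depends only on $j$. For $\gamma>0$ and $B\ge1$, let $\mathcal M(\gamma,B)$ be the class of monotone chains, with their costs, for which $P[X_j\ne\dagger]\le Be^{-\gamma j}$ and each $c_j$ has total variation at most 1 on $\mathbb R\cup\{\dagger\}$.

Throughout, $L=\log_2n$. The letter $C$ denotes positive constants that do not depend on $n$ and may change from line to line.

### 2.2 Simulation in Rounds

A *scheme with $K$ rounds* simulates copies $i=0,\dots,n-1$ and has synchronization times $0=t_0<t_1<\dots<t_K=\infty$. At time $t_r$, it chooses $t_{r+1}$ and all the inputs $U_{i,j}$ with $t_r<j\le t_{r+1}$. This choice may use auxiliary randomness, all past inputs and states, and the functions $\varphi_j,c_j$ for $j\le t_r$. The estimator is the average $\bar Y_n$ of the $n$ total costs. Any classical RQMC method is a scheme with one round, and each sort starts a new round.

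A *scramble* $\Pi$ is either a nested uniform scramble in base 2 [12], or a random linear scramble followed by a digital shift in base 2 [11]. Both preserve Lebesgue measure and make $\Pi v$ uniform for each $v$. Moreover, if $v$ and $v'$ share exactly $\ell$ leading digits, then $(\Pi v,\Pi v')$ is uniform among the pairs that share exactly $\ell$ leading digits.

A *scrambled scheme* has deterministic times $t_r$ and inputs $U_{i,j}=\Pi_jv_{i,j}$. The scrambles $\Pi_j$ are independent of each other and of the auxiliary randomness. The numbers $v_{i,j}$ are arbitrary and are chosen at the start of the round that contains step $j$. Here the choice may also depend on the entire model. The methods called Classical-Sobol and Array-Sobol in [9] are scrambled schemes.

By *array-RQMC* we mean the following scrambled scheme. Let $n=2^L$, and let $\{(i/n,v_i)\}$ be a $(0,L,2)$-net in base 2, such as the one given by the van der Corput points in natural or Gray code order. Before each step $j$, sort the copies, and give the input $\Pi_jv_i$ to the copy of rank $i$.

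### 2.3 The Variance Under Scrambling

On $[0,1)$, the Haar function of level 0 is the constant 1. Those of level $l\ge1$ are supported by the dyadic intervals of length $2^{1-l}$. Let $\Psi_\kappa$ be the set of $L^2$-normalized product Haar functions on $[0,1)^s$ of level $\kappa=(\kappa_1,\dots,\kappa_s)$, and let $\Delta_\kappa$ be the projection on their span. Write $|\kappa|=\sum_j\kappa_j$, so that $|\Psi_\kappa|\le2^{|\kappa|}$.

Fix points $v_0,\dots,v_{n-1}\in[0,1)^s$. For $\omega\in\mathbb R^n$, define the seminorm

$$\|\omega\|_\kappa^2=\sum_Q\Big(\sum_{i:\,v_i\in Q}\epsilon_i\,\omega_i\Big)^2 .$$

Here $Q$ runs over the supports of the functions in $\Psi_\kappa$, and $\epsilon_i$ is the sign at $v_i$ of the function supported by $Q$. For a vector $M$ of nonnegative integers, let

$$N(M;\omega)=\sum_Q\Big(\sum_{i:\,v_i\in Q}\omega_i\Big)^2,$$

where $Q$ now runs over the dyadic boxes with sides $2^{-M_j}$. If $\omega\ge0$, then $N(M;\omega)$ is nonincreasing in $M$ and lies between $\sum\omega_i^2$ and $n\sum\omega_i^2$.

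**Lemma 1.** *Let $U_i$ be the image of $v_i$ under independent scrambles of the $s$ coordinates, and let $g_i\in L^2$. Then*

$$\operatorname{var}\Big[\sum_ig_i(U_i)\Big]=\sum_{\kappa\ne0}\sum_{\psi\in\Psi_\kappa}\big\|(\langle g_i,\psi\rangle)_i\big\|_\kappa^2,\tag{1}$$

$$\sum_{\kappa\le M}|\Psi_\kappa|\,\|\omega\|_\kappa^2=2^{|M|}N(M;\omega).\tag{2}$$

*Proof.* In one dimension, suppose that $v,v'$ share exactly $\ell\le\infty$ leading digits. Then $E[\psi(\Pi v)\psi'(\Pi v')]=0$ for distinct Haar functions. For $\psi=\psi'$ of level $l$, this expectation is $1$ if $l\le\ell$, $-1$ if $l=\ell+1$, and $0$ otherwise. Taking products over the coordinates gives (1). The sum of these expectations over all $\psi$ of level at most $m$ is $2^m$ if $\ell\ge m$, and $0$ otherwise. Taking products again gives (2). □

## 3 Unbiasedness and Convergence for Monotone Chains

In a scrambled scheme, each input is uniform given the earlier steps. Each copy therefore has the correct law, and $\bar Y_n$ is unbiased. The same will be true of the scheme built in Section 3.2.

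Let $H$ denote an upper half-line of $\mathbb R$, which may be open, closed, or all of $\mathbb R$. Let $Z_{j,H}$ be the fraction of the copies that are in $H$ at step $j$, and let $p_{j,H}=P[X_j\in H]$. We write the costs as mixtures $c_j=\int1_H\,\nu_j(dH)$. For $c_j$ of bounded variation, the Jordan decomposition gives such a signed measure, with $|\nu_j|$ of mass at most the total variation of $c_j$. By Minkowski's inequality,

$$\operatorname{var}[\bar Y_n]^{1/2}\le\sum_j\int\operatorname{var}[Z_{j,H}]^{1/2}\,|\nu_j|(dH).\tag{3}$$

For fixed $j$ and $H$, the function $V_t(x)=P[X_j\in H\mid X_t=x]$ is nondecreasing, and $V_t(\dagger)=0$. The averages $\bar V_t=n^{-1}\sum_iV_t(X_{i,t})$, taken at the times $\min(t_r,j)$, form a martingale that goes from $p_{j,H}$ to $Z_{j,H}$. Thus $\operatorname{var}[Z_{j,H}]$ is the sum of the expected conditional variances of its increments.

### 3.1 Sorting at Every Step

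**Theorem 1.** *There is an absolute constant $C$ such that, for every monotone chain, array-RQMC satisfies*

$$\operatorname{var}[\bar Y_n]^{1/2}\le Cn^{-3/4}\sum_{j\ge1}\sqrt j\int p_{j,H}^{1/8}\,|\nu_j|(dH).$$

*In particular, the variance is $O(n^{-3/2})$ uniformly over $\mathcal M(\gamma,B)$.*

*Proof.* Condition on the sorted states $x_i$ before step $t$. Let $g_i(u)$ indicate that $\varphi_t(x_i,u)$ lies in a given upper half-line. Up to a reflection and null sets, $g_i=1_{[0,\theta_i)}$. For each $u$, the ranks with $g_i(u)=1$ form an interval. This is also true if absorbed copies are placed last, as in [9]. Put $S=\sum\theta_i$.

By (1), the variance of $\sum g_i(\Pi_tv_i)$ is $\sum_{l\ge1}T_l$, where

$$T_l=\sum_Q\|\Delta_lG_Q\|_2^2,\qquad G_Q=\sum_{v_i\in Q}\epsilon_ig_i,$$

and $Q$ runs over the $2^{l-1}$ dyadic intervals of length $2^{1-l}$. If $l\le L$, each aligned block of $2^l$ ranks has exactly two points in $Q$, with opposite signs. If $l>L$, then $Q$ contains at most one point. In both cases $|G_Q|\le2$.

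The function $\Delta_lG_Q$ vanishes on every dyadic interval of length $2^{1-l}$ in which $G_Q$ has no jump. There are at most $n$ jumps in all, so $T_l\le8\min(2^l,n2^{-l})$.

We also have $T_l\le12\sqrt S$. For $S<1$, this follows from $T_l\le2\sum_Q\int|G_Q|\le2S$. For $S\ge1$, put $y=\lceil\sqrt S\rceil2^{1-l}$. The interval $[0,y)$ contributes at most $4\lceil\sqrt S\rceil$. At most $S/y$ jumps lie beyond $y$, and they contribute at most $4\sqrt S$.

Summing the geometric mean of the two bounds gives $\sum_lT_l\le C(nS)^{1/4}$. Now write $V_t=\int_0^11\{V_t>z\}\,dz$, and apply Minkowski's and Jensen's inequalities. The conditional variance of $\bar V_t$ is at most $Cn^{-3/2}\bar V_{t-1}^{1/4}$. Hence $\operatorname{var}[Z_{j,H}]\le Cjn^{-3/2}p_{j,H}^{1/4}$, and (3) completes the proof. □

### 3.2 The Best Use of $K$ Rounds

Let $\mathcal E_K(n)$ be the infimum, over all schemes with at most $K$ rounds, of the supremum of $E[(\bar Y_n-\mu)^2]$ over $\mathcal M(\gamma,B)$. The schemes may know $\gamma$ and $B$, and need be neither scrambled nor unbiased. Define

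$$\alpha_0=1,\qquad\alpha_{K+1}=\alpha_K+1/\alpha_K.$$

Squaring the recurrence shows that $\alpha_K^2\sim2K$.

**Theorem 2.** *Fix $\gamma>0$ and $B\ge1$. If $n\to\infty$ through powers of 2 and $1\le K=K(n)=o(\log n)$, then*

$$\mathcal E_K(n)=n^{-1}\exp\big(-(1+o(1))\,\alpha_K\sqrt{\gamma\ln n}\,\big).$$

*The upper bound is attained by an unbiased scheme that sorts the copies at $K-1$ predetermined times.*

For the upper bound, we need an approximation error that is proportional to the probability of survival.

**Lemma 2.** *Let $g:[0,1)^D\to[0,1]$ be monotone in each coordinate. For integers $m\ge1$ and $R\ge0$,*

$$\sum_{|\kappa|>Dm+R}\|\Delta_\kappa g\|_2^2\le2^{1-m}D\int g+3^D2^{-R/2}.$$

*Proof.* Let $\lambda(u)$ be the length of the initial run of equal binary digits of $u$, so that $P[\lambda=l]=2^{-l}$. Partition $(0,1)$ into the dyadic intervals determined by the first $\lambda(u)+m$ digits. The length of each such interval $I$ is at most $2^{1-m}$ times its distance to $\{0,1\}$.

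For a nondecreasing function of one variable with values in $[0,1]$, averaging over these intervals gives a squared error of at most

$$\sum_I|I|\operatorname{osc}_Ig\le2^{1-m}\int(1-u)\,dg(u)\le2^{1-m}\int g.$$

The nonincreasing case is symmetric. The averaging operators for the $D$ coordinates are commuting orthogonal projections, so their product has a squared error of at most $2^{1-m}D\int g$.

Now replace the approximation by zero on the boxes where $\sum_j\lambda(u_j)>R$. Their total volume is at most $2^{-R/2}(E[2^{\lambda/2}])^D\le3^D2^{-R/2}$. What remains lies in the span of the levels $|\kappa|\le Dm+R$. □

*Proof of Theorem 2.* Put $\sigma=\sqrt{(\ln n)/\gamma}$ and $\Gamma=\alpha_K\gamma\sigma$. Then $\Gamma=o(L)$ and $\ln L=o(\Gamma)$. Define

$$s_r=(\alpha_K-\alpha_{K-r})\,\sigma,\qquad0\le r\le K.$$

The gaps $s_{r+1}-s_r=\sigma/\alpha_{K-r-1}$ tend to infinity uniformly in $r$, and

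$$\gamma s_{r+1}+\frac{\ln n}{s_{r+1}-s_r}=\Gamma,\qquad0\le r<K.\tag{4}$$

*Upper bound.* Sort at the times $t_r=\lceil s_r\rceil$ for $r<K$. In each round, identify a rank $i$ with the vector of the first $L$ digits of $i/n$. Give the copy of that rank, as its $l$th input of the round, the number with digit vector $\mathbf C_li+\mathbf e_l$ over $\mathbb F_2$. The $\mathbf e_l$ are independent uniform digit strings. The $\mathbf C_l$ are random $\infty\times L$ matrices, drawn afresh in each round as described below.

Let $g(v,u)$ depend on $v$ only through $\lfloor nv\rfloor$, and let $\hat g(k_0,k)$ be its Walsh coefficients. Given the matrices, the average of $g$ over the $n$ points has variance

$$\sum_{k\ne0}\hat g\Big(\sum_l\mathbf C_l^{\mathsf T}k_l,\ k\Big)^2.$$

For uniform matrices, each pair $(k_0,k)$ with $k\ne0$ occurs in this sum with probability $1/n$. Let

$$T=\lceil\Gamma/\gamma\rceil,\qquad L'=L-1-\Big\lceil\log_2\binom{L+T+1}{T+1}\Big\rceil=(1-o(1))L.$$

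Let $\Omega$ index the Walsh functions of the rank and the first $T$ inputs whose level satisfies $|\kappa|\le L'$. (The Walsh and Haar functions of a given level span the same space.) Then $|\Omega|\le n/2$. Draw the matrices uniformly, conditioned on no element of $\Omega$ occurring in the sum. This event has probability at least $1/2$, so the variance of the average is at most

$$\frac2n\sum_{(k_0,k)\notin\Omega}\hat g(k_0,k)^2.\tag{5}$$

Fix $j$ and $H$, take a round with $t_r<j$, and put $t'=\min(j,t_{r+1})$. The martingale increment is the integration error for the function $g$ that maps a rank and the inputs to $V_{t'}(X_{t'})$. This function is monotone in each of its $D=t'-t_r+1$ coordinates. Its integral is $\bar V_{t_r}$, whose expectation is at most $Be^{-\gamma j}$.

If $j\le T$, apply Lemma 2 with $R=\lceil2\log_2(3^{T+1}e^\Gamma)\rceil=o(L)$ and $m=\lfloor(L'-R)/D\rfloor$. By (5), the round contributes to $\operatorname{var}[Z_{j,H}]$ at most

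$$Cn^{-1}\big(D\,e^{-\gamma j}n^{-(1-o(1))/D}+e^{-\Gamma}\big).$$

The function $x\mapsto\gamma(s_r+x)+(\ln n)/x$ decreases up to $x=\sigma$, where it has its minimum. By (4), it is at least $\Gamma$ for $x\le s_{r+1}-s_r$. When $r=K-1$, the gap equals $\sigma$, so it is at least $\Gamma$ for all $x>0$. Since the gaps tend to infinity, rounding gives $\gamma j+(\ln n)/D\ge(1-o(1))\Gamma$, uniformly. Thus $\operatorname{var}[Z_{j,H}]\le n^{-1}e^{-(1-o(1))\Gamma}$ for $j\le T$.

For $j>T$, (5) gives $\operatorname{var}[Z_{j,H}]\le2KBe^{-\gamma j}/n$. Substituting both bounds in (3) proves the upper bound.

*Lower bound.* Run any scheme on a reference chain with zero costs and $x_0=0$, which stays put if $u\ge1-e^{-\gamma}$ and is absorbed otherwise. There are at most $K-1$ positive synchronization times, so one of the $K$ open intervals $(\lceil s_r\rceil,\lceil s_{r+1}\rceil)$ contains none. Some fixed interval $(t,t')$ among them therefore contains none with probability at least $1/K$. On this event, all inputs up to step $t'$ are chosen by time $t$. Neither the event nor these inputs are affected if we change the model after step $t$.

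Put $D=t'-t-1$ and $p=e^{-\gamma t'}$. By (4), $np\ge1$ for large $n$. Change the model as follows.

- At step $t+1$, the chain survives with probability $e^{-\gamma(t'-t)}$.
- At step $t+1+l$, for $1\le l\le D$, it moves from $x$ to $x+b_lu$. The $b_l$ are drawn independently with density $1-|b|$ on $[-1,1]$.
- A cost is paid at step $t'$ only, and the chain is absorbed at the next step.

With probability $1/2$, the cost function is 1 on $\mathbb R$. Otherwise it is $(\{x-z\}-1/2)/(8D)$ on $[-D,D]$ and zero elsewhere, where $z$ is uniform on $[0,1)$ and braces denote the fractional part. All these models belong to $\mathcal M(\gamma,B)$.

Condition on the inputs and on the event above. Let $n'$ copies survive step $t+1$, and let $\nu$ put mass $1/n$ on each of their vectors of $D$ subsequent inputs. If $n'<np/2$, the constant cost gives a squared error of at least $p^2/4\ge p/(4n)$.

Suppose that $n'\ge np/2$, and let $\rho=\nu-p\,du$ on $[0,1)^D$. By Parseval's identity in $z$, the mean square error for the sawtooth cost is

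$$\frac1{(8D)^2}\sum_{k\ne0}\frac1{(2\pi k)^2}\iint\prod_{l=1}^D\Big(\frac{\sin\pi k(u_l-u_l')}{\pi k(u_l-u_l')}\Big)^2\rho(du)\,\rho(du').$$

Each kernel here is positive definite and nonnegative. It equals 1 on the diagonal, and its integral in $u'$ is at most $|k|^{-D}$. Each double integral is therefore nonnegative, and it is at least

$$n'/n^2-2(n'/n)\,p\,|k|^{-D}\ge n'/(2n^2)\qquad\text{when }|k|^D\ge4n.$$

Summing over these $k$ gives at least $C^{-1}pD^{-2}n^{-1-1/D}$.

Averaging over the models, we obtain $\mathcal E_K(n)\ge C^{-1}K^{-1}D^{-2}\,p\,n^{-1-1/D}$. By (4), this is $n^{-1}e^{-(1+o(1))\Gamma}$. □

## 4 The Regenerative Single-Server Queue

The hard models in Theorem 2 depend on $n$ and are hidden from the scheme. We now show that logarithmically many sorts are needed for one fixed queue that the scheme knows completely.

### 4.1 The Model and the Result

Let $S$ and $A$ be a service time and an interarrival time, with $E[S]<E[A]$. We call the queue *regular* if both have a finite exponential moment, and if their densities $f_S,f_A$ are positive and $C^\infty$ on $[0,\infty)$, with

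$$|f_S^{(l)}|\le C_lf_S,\qquad|f_A^{(l)}|\le C_lf_A\qquad\text{for every }l.$$

Every stable $M/M/1$ queue is regular.

As in [9], each variate is one step, and we generate it by inversion. Start from $X_0=0$. At an odd step, add a service time. At an even step, subtract an interarrival time, and go to $\dagger$ if the result is not positive. The states at even steps are the waiting times in a regenerative cycle.

The cost is $c(X_j)$ at even steps and zero at odd steps. The function $c$ is nonnegative and piecewise polynomial on $(0,\infty)$, has finitely many pieces, and is not zero almost everywhere. The two examples of [9] are $c(w)=w$ and $c(w)=1\{w>w_0\}$.

This chain is monotone. By Chernoff's bound, there are $\gamma,\theta>0$ such that, starting from $x$,

$$P_x[X_j>z]\le Ce^{\theta(x-z)-\gamma j},\qquad z\ge0.\tag{6}$$

**Theorem 3.** *Fix a regular queue and a cost $c$ as above.*

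*(a) Array-RQMC has variance $O(n^{-3/2})$. If it is used for only $K-1$ steps, and the copies are then completed with independent inputs, the variance is at most $C(n^{-3/2}+n^{-1}e^{-\gamma K})$.*

*(b) There are absolute constants $d_0,C_0$, and a constant $C_1$ depending on the queue, with the following property. For each $d\ge d_0$, all sufficiently large $n$, and all $t\le(\ln n)/(2C_1)$, every scrambled scheme with no synchronization time strictly between $t$ and $t+d$ satisfies*

$$\operatorname{var}[\bar Y_n]\ge e^{-C_1t}\,n^{-1-C_0d^{-1/3}}.$$

*(c) Every sequence of scrambled schemes with $o(\log n)$ rounds has variance at least $n^{-1-o(1)}$. This includes classical RQMC with any scrambled point sets.*

*Proof of (a), and of (c) from (b).* By (6), the series in Theorem 1 converges, which gives the first claim in (a). For the truncated method, condition on the first $K-1$ steps. The conditional mean is the same as for array-RQMC, so its variance is $O(n^{-3/2})$. By (6), the expected conditional variance is at most $Cn^{-1}e^{-\gamma K}$.

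For (c), fix $d$. With $K$ rounds, one of the intervals $(rd,rd+d)$, $0\le r<K$, contains no synchronization time. Apply (b) with $t=rd=o(\log n)$, and then let $d\to\infty$. □

The rest of this section proves (b). We first show that the cost remains singular across a hyperplane when some of the variates are integrated out. This produces many large Haar coefficients. We then show that, whatever the points are, there is a level at which they fail to cancel these coefficients.

Let $q=\lfloor(d-1)/8\rfloor$. Increasing $t$ by one if necessary, we may assume that $t$ is even and that steps $t+1,\dots,t+8q$ belong to a single round. Renumber these steps $1,\dots,8q$. Constants may depend on $q$, the queue, and the cost, unless stated otherwise, but not on $t$ or the scheme. Put $(\varepsilon_j,f_j)=(1,f_S)$ for odd $j$, and $(\varepsilon_j,f_j)=(-1,f_A)$ for even $j$.

### 4.2 A Singularity That Survives Integration

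For odd $a\ge3$, let $p_x^a$ be the subprobability density on $[0,\infty)$ of the state just before step $a$, starting from $x\ge0$.

**Lemma 3.** *Uniformly in $x$, the following hold.*

*(i) For $a>2q$, $p_x^a$ has $q-1$ bounded continuous derivatives.*

*(ii) $p_x^a(w)=p_x^a(0)(1+O(w))$ for $0\le w\le1$.*

*(iii) $p_x^{a+2}(0)\ge c_0\,p_x^a(0)$, where $c_0>0$ depends only on the queue.*

*Proof.* The density $f$ of $S-A$ is positive and bounded, and $\ln f$ is Lipschitz. We have $p_x^a(w)=E_x[f(w-X_{a-3});\,X_{a-3}\ne\dagger]$, which gives (ii). Then (iii) follows from $p_x^{a+2}(0)=\int_0^\infty f(-w)p_x^a(w)\,dw$.

For (i), consider the one-sided convolution $g^*(w)=\int_0^\infty g(w+\varepsilon y)f_j(y)\,dy$, where $\varepsilon=\pm1$. It satisfies

$$(g^*)'(w)=-\varepsilon f_j(0)g(w)-\varepsilon\int_0^\infty g(w+\varepsilon y)f_j'(y)\,dy,\tag{7}$$

and the same identity holds with any derivative of $f_j$ in place of $f_j$. Thus each step adds one bounded continuous derivative on $[0,\infty)$, starting from the bounded continuous function $p_x^3$. □

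Let $a>2q$ be odd, and let $b\le8q$ be even with $b>a$. Let $J\subseteq[a,b]$ be a set of steps that contains $a$, $b$, and two distinct odd indices $j_1,j_2$. Let $\Phi_x(y)$ be the expected future cost from the state $x$, given that the variates of the steps in $J$ are $y=(y_j)_{j\in J}$. Define

$$r=b-a+1-|J|,\qquad\zeta(y)=-\sum_{j\in J}\varepsilon_jy_j.$$

**Lemma 4.** *There is a point $y^*\in(0,\infty)^J$ with $\zeta(y^*)=0$, $y_{j_1}^*=y_{j_2}^*$, and $f_S'(y_{j_1}^*)\ne0$, such that, in a neighborhood of $y^*$ independent of $x$,*

$$\Phi_x(y)=R_x(y)+\int_0^{\max(\zeta(y),0)}p_x^a(w)\,\beta(w,y)\,(\zeta(y)-w)^r\,dw.\tag{8}$$

*Here $\beta$ is smooth and independent of $x$, $\beta(0,y^*)\ne0$, and the derivatives of $R_x$ of orders $1,\dots,q$ are bounded by $C(1+x)^C$.*

*Proof. Choice of $y^*$.* Let $\mathcal Z$ consist of 0 and the breakpoints of $c$. Let $\mathcal W$ be the linear space $\{\zeta=0,\ y_{j_1}=y_{j_2}\}$. In $\mathcal W$, consider the points with positive coordinates for which $f_S'(y_{j_1})\ne0$ and

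$$\sum_{l\in J,\ l\le j}\varepsilon_ly_l>0\qquad\text{for }a\le j<b.\tag{9}$$

They form a nonempty open subset of $\mathcal W$. Indeed, $f_S$ is not constant, and we can take the interarrival times before $b$ small and let $y_b$ balance the sum.

The sum of the $\varepsilon_ly_l$ over a nonempty proper subinterval of $J$ is a nonzero linear form on $\mathcal W$. Otherwise, the indicator vector of that subinterval would be $\lambda\mathbf 1+\lambda'(\mathbf e_{j_1}-\mathbf e_{j_2})$. Then $\lambda$ and $\lambda\pm\lambda'$ would all lie in $\{0,1\}$, which forces $\lambda'=0$, a contradiction. We can therefore choose $y^*$ in the open set so that none of these sums belongs to $\mathcal Z-\mathcal Z$.

*A class of functions.* Call $g(w,y)$ *piecewise smooth* if, for $y$ near $y^*$, it has finitely many breakpoints in $w\in\mathbb R$ and satisfies the following conditions. The breakpoints are affine in $y$ and distinct at $y^*$. The function is $C^\infty$ up to the boundary of each piece. Each derivative grows at most polynomially in $w$.

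A breakpoint has *order* $k$ if the $w$-derivatives of orders below $k$ do not jump there for any $y$ near $y^*$, while the $k$th has a nonzero jump at $y^*$.

The convolution $g\mapsto g^*$ preserves this class and creates no new breakpoints, as we see by splitting the integral at the breakpoints. By induction in (7), the last integral in (7) has locally one more continuous derivative than $g$. Since $f_j(0)>0$, convolution raises the order of a breakpoint by exactly one.

*Backward recursion.* Let $G_b(w)$ be the expected cost from the state $w$ at an even step, including the current cost. Then

$$G_b(w)=1\{w>0\}\big(c(w)+E[G_b(w+S-A)]\big).$$

By (6), $G_b$ grows at most polynomially. Repeated use of (7) in this equation shows that $G_b$ is piecewise smooth, with breakpoints in $\mathcal Z$. Since $f>0$ and $c$ is nonnegative and nonzero, $G_b(0+)>0$. Thus the breakpoint 0 has order 0.

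For $a\le j<b$, let $G_j(w,y)$ be the expected cost from step $j$ onward, given $X_j=w$ and $y$. To obtain $G_j$ from $G_{j+1}$, replace $w$ by $w+\varepsilon_{j+1}y_{j+1}$ if $j+1\in J$, and convolve otherwise. If $j$ is even, then add $c(w)$ and multiply by $1\{w>0\}$. Every breakpoint of $G_j$ therefore has the form

$$z-\sum_{l\in J,\ j<l\le j'}\varepsilon_ly_l,\qquad z\in\mathcal Z,\quad j\le j'\le b.$$

By the choice of $y^*$, different such expressions have different values at $y^*$. So $G_j$ is piecewise smooth.

Follow the breakpoint with $z=0$ and $j'=b$. For $a\le j<b$, its value at $y^*$ is positive by (9), and does not belong to $\mathcal Z$. Adding $c$ and truncating at 0 leave its order unchanged, and each convolution raises the order by one. Hence $G(w,y)=G_a(w+y_a,y)$ has a breakpoint of order $r$ at $w=\zeta(y)$. Its other breakpoints are nonzero at $y^*$.

*Conclusion.* Extend the two adjacent pieces smoothly across $w=\zeta(y)$, and apply Taylor's formula to their difference. With a cutoff in $w$, this gives

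$$G(w,y)=\tilde G(w,y)+\beta(w,y)(\zeta(y)-w)^r\,1\{w<\zeta(y)\},$$

where $\beta(0,y^*)\ne0$ and $\tilde G$ is piecewise smooth with no breakpoint near $w=0$.

Up to a term independent of $y$, we have $\Phi_x(y)=\int_0^\infty p_x^a(w)G(w,y)\,dw$. This gives (8). Differentiating $\int_0^\infty p_x^a\tilde G\,dw$ at most $q$ times in $y$ produces two kinds of terms. The integrals of $p_x^a$ against functions of polynomial growth are at most $C(1+x)^C$. The boundary terms involve at most $q-1$ derivatives of $p_x^a$, and are bounded by Lemma 3(i). □

### 4.3 Large Haar Coefficients

From now on, regard $\Phi_x$ and $\zeta$ as functions of the inputs $u_j$, and let $u^*$ correspond to $y^*$. Near $u^*$, inversion is a smooth change of variables, and each $\partial\zeta/\partial u_j$, $j\in J$, is bounded away from zero.

Let $M_{a,b}(m)$ be the vector equal to $m$ on $[a,b]$ and to 0 on the other steps.

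**Lemma 5.** *Let $m$ be a multiple of 4, $h=2^{-m}$, and $M=M_{a,b}(m)$. Let $\kappa\le M$ have support $J$ as above, and put $D=|M|-|\kappa|$. Suppose that $\kappa_j\ge3m/4$ for at least $q$ indices, including $j_1$ and $j_2$. If $\min_{j\in J}\kappa_j$ is large enough, there are a set $\mathcal G\subseteq\Psi_\kappa$ and numbers $\Theta_\psi$ such that*

$$\sum_{\psi\in\mathcal G}\Theta_\psi^2\ge C^{-1}h^4\,2^{-2D},\tag{10}$$

*and, uniformly in $x$ and $\psi\in\mathcal G$,*

$$\langle\Phi_x,\psi\rangle=\Theta_\psi\,p_x^a(0)\,(1+O(h))+O\big((1+x)^C|\Psi_\kappa|^{-1/2}\,2^{-3mq/4}\big).\tag{11}$$

*Proof.* Work in the coordinates in $J$. Fix a small constant $\epsilon>0$. Let $\mathcal G$ consist of the $\psi\in\Psi_\kappa$ whose support $Q$ lies in a small fixed neighborhood of $u^*$ and satisfies

$$\epsilon h\le\sup_Q\zeta\le2\epsilon h.$$

The supremum is attained at the corner given by the lower endpoints in the odd coordinates and the upper endpoints in the even ones.

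*The size of $\mathcal G$.* Let $g$ be the quantile function of $S$, and let $u^\circ=u_{j_1}^*=u_{j_2}^*$. Then $g''(u^\circ)\ne0$. Put $\eta=2^{1-3m/4}$. Every multiple of $\eta$ near $u^\circ$ is a possible lower endpoint in the coordinates $j_1$ and $j_2$. For such a multiple $k\eta$, consider the numbers

$$g(k\eta+l\eta)+g(k\eta-l\eta),\qquad0\le l\le\lambda\eta^{-1/2}.$$

They start at $2g(k\eta)$ and move monotonically, in steps of size $O(\eta^{3/2})=o(h)$. They cover a distance of at least $C^{-1}\lambda^2\eta$. For a large constant $\lambda$, this exceeds the spacing of the starting values. As $k$ varies, these numbers therefore come within $o(h)$ of every point of a fixed interval around $2g(u^\circ)$.

Consequently, every choice of the other sides of $Q$ sufficiently close to $u^*$ can be completed to the support of an element of $\mathcal G$. Since $\kappa_{j_1},\kappa_{j_2}\le m$, we get $|\mathcal G|\ge C^{-1}h^2|\Psi_\kappa|$.

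*The coefficients.* Let $\psi\in\mathcal G$. The part of $Q$ where $\zeta>0$ lies within $O(\epsilon h)$ of the corner. Every half-side of $Q$ has length at least $h$, so $\psi$ is constant on this part if $\epsilon$ is small. Also, $\beta$ has constant sign there. Define

$$\Theta_\psi=\int\psi(u)\int_0^{\max(\zeta(u),0)}\beta(w,u)\,(\zeta(u)-w)^r\,dw\,du.$$

The integrand has one sign, so Lemma 3(ii) gives the first term of (11). The second term comes from $R_x$, by integrating by parts once in each of $q$ coordinates with $\kappa_j\ge3m/4$.

Finally, $\zeta\ge\epsilon h/2$ on a cube of side $C^{-1}h$ in $Q$, and $|\psi|=|\Psi_\kappa|^{1/2}$ on $Q$. Since $h^{|J|+r}=2^{-|M|}$ and $|\Psi_\kappa|=2^{|\kappa|-|J|}$,

$$|\Theta_\psi|\ge C^{-1}|\Psi_\kappa|^{1/2}h^{|J|+r+1}\ge C^{-1}|\Psi_\kappa|^{-1/2}\,h\,2^{-D}.$$

Together with the bound on $|\mathcal G|$, this proves (10). □

### 4.4 A Level That the Points Cannot Cancel

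Fix the states $x_i$ at time $t$ and the unscrambled points $v_i\in[0,1)^{8q}$ assigned to the copies. Put $\omega_i^a=p_{x_i}^a(0)$, with $\omega_i^a=0$ if $x_i=\dagger$.

**Lemma 6.** *Suppose that $q\ge2$, that $n$ is large, and that $\sum_i(\omega_i^{2q+1})^2\ge1$. Then there are an odd $a\in(2q,4q]$, an even $b\in(6q,8q]$, a power of two $m\ge32L/q$, and a level $\kappa\le M=M_{a,b}(m)$ with the following properties. With $\omega=\omega^a$, $D=|M|-|\kappa|$, and a number $\xi=O(\sqrt L)$:*

*(i) $\kappa_a$ and $\kappa_b$ are nonzero, every nonzero $\kappa_j$ exceeds $\sqrt L$, and $D\le3L$;*

*(ii) $|\Psi_\kappa|\,\|\omega\|_\kappa^2\ge2^{-\xi}\,2^{|M|}N(M;\omega)$;*

*(iii) $2^{-4m-2D}\|\omega\|_\kappa^2\ge2^{-3\xi}\,n^{-515q^{-1/3}}\sum_i\omega_i^2$.*

*Proof. Choice of $a$ and $b$.* Let $m_0$ be the least power of two that is at least $32L/q$, and let $m_k=2^km_0$. Write $N_a(\cdot)=N(\cdot\,;\omega^a)$. By Lemma 3(iii) and the hypothesis, $N_{a+2}\ge c_0^2N_a$ and $C^{-1}\le N_a\le Cn^2$ for odd $a\in(2q,4q+1]$.

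Call $(a,b)$ *bad at $m$* if

$$\log_2\frac{N_a(M_{a+1,b}(m))}{N_a(M_{a,b}(m))}>\frac m2\qquad\text{or}\qquad\log_2\frac{N_a(M_{a,b-1}(m))}{N_a(M_{a,b}(m))}>\frac m2.$$

Both logarithms are nonnegative. The first numerator is at most $c_0^{-2}N_{a+2}(M_{a+2,b}(m))$. So, for fixed $b$, the sum of the first logarithms over $a$ is bounded by a telescoping sum, and is at most $2L+C\le3L$. Similarly, for fixed $a$, the sum of the second logarithms over $b$ is at most $L$.

There are $q$ values of each index, so the fraction of pairs that are bad at $m$ is at most $8L/(mq)$. The sum of this bound over all the $m_k$ is at most $1/2$. Fix a pair that is bad at none of them.

*Choice of $m$.* Put

$$\chi(m)=\log_2\Big(N_a(M_{a,b}(m))\Big/\sum_i\omega_i^2\Big)\in[0,L],\qquad I=\lceil\tfrac23\log_2q\rceil.$$

If $2\chi(m_{k-1})\le3\chi(m_k)$ for some $1\le k\le I$, take $m=m_k$. Otherwise,

$$\chi(m_{I-1})\le(2/3)^{I-1}L\le\tfrac32q^{-1/3}L,$$

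and we take $m=m_I$. In both cases $m\le128q^{-1/3}L$, so

$$4m+2\chi(m/2)-3\chi(m)\le515\,q^{-1/3}L.\tag{12}$$

*Choice of $\kappa$.* Put $W_\kappa=|\Psi_\kappa|\,\|\omega\|_\kappa^2$, and let

$$\Lambda=(m+1)^{8q},\qquad P=2^{1+\sqrt L}\Lambda,\qquad\xi=\log_2(\Lambda P^{8q})=O(\sqrt L).$$

There are at most $\Lambda$ levels $\kappa\le M$. Choose one that maximizes $W_\kappa P^{z(\kappa)}$, where $z(\kappa)$ is its number of zero entries. Then (ii) follows from (2).

Suppose that $0<\kappa_j\le\sqrt L$, and let $\kappa'$ be $\kappa$ with this entry set to zero. By (2) and the monotonicity of $N_a$,

$$\sum_{\kappa''\le\kappa'}W_{\kappa''}=2^{|\kappa'|}N_a(\kappa')\ge2^{-\sqrt L}\,2^{|\kappa|}N_a(\kappa)\ge2^{-\sqrt L}W_\kappa.$$

Some $\kappa''\le\kappa'$ then has $W_{\kappa''}\ge2W_\kappa/P$, and it has more zero entries than $\kappa$. This contradicts maximality.

Whenever $\kappa\le M'\le M$, (2) gives $2^{|M'|}N_a(M')\ge W_\kappa$. By (ii),

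$$|M|-|M'|\le\log_2\frac{N_a(M')}{N_a(M)}+\xi.\tag{13}$$

If $\kappa_a=0$, take $M'=M_{a+1,b}(m)$. Since the pair is not bad, (13) gives $m\le m/2+\xi$, which is false for large $n$. The same argument shows that $\kappa_b\ne0$.

Next take $M'=\max(\kappa,M/2)$, coordinatewise. Then $|M|-|M'|\ge D/2$ and $N_a(M')\le N_a(M/2)$, so (13) gives

$$D\le2\chi(m/2)-2\chi(m)+2\xi\le3L.\tag{14}$$

This completes (i). By (ii), $\|\omega\|_\kappa^2\ge2^{D-\xi+\chi(m)}\sum\omega_i^2$. Combining this with (14) and (12) gives (iii). □

### 4.5 Proof of Theorem 3(b)

Let $\mathcal F$ be generated by the auxiliary randomness and the scrambles up to time $t$. It determines the $x_i$ and the $v_i$. Let $\mathcal F'$ also include the next $8q$ scrambles.

Each later input of a copy is uniform given the preceding steps. Hence $E[n\bar Y_n\mid\mathcal F']$ is the sum of an $\mathcal F$-measurable term and of $\sum_ig_{x_i}(U_i)$. Here $g_x(u)$ is the expected future cost from $x$ given the $8q$ inputs $u$, and $g_\dagger=0$. Therefore

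$$n^2\operatorname{var}[\bar Y_n]\ge E[\mathcal V],\qquad\mathcal V=\operatorname{var}\Big[\sum_ig_{x_i}(U_i)\Bigm|\mathcal F\Big].$$

Put $\Sigma=\sum_i(\omega_i^{2q+1})^2$. On the event $\Sigma\ge1$, take $a,b,m,\kappa$ from Lemma 6, and let $J$ be the support of $\kappa$.

At most $4D/m\le3q/8$ indices in $[a,b]$ have $\kappa_j<3m/4$. The interval $[a,b]$ contains at least $2q+4$ indices, half of which are odd. So the hypotheses of Lemma 5 hold for large $n$. Its constants are uniform, because there are finitely many choices of $(J,j_1,j_2)$.

For $\psi\in\Psi_\kappa$, we have $\langle g_x,\psi\rangle=\langle\Phi_x,\psi\rangle$. By (11), for $\psi\in\mathcal G$,

$$(\langle g_{x_i},\psi\rangle)_i=\Theta_\psi(\omega+\omega')+\omega'',$$

where

$$|\omega_i'|\le Ch\,\omega_i,\qquad|\omega_i''|\le C(1+x_i)^C|\Psi_\kappa|^{-1/2}n^{-24}.$$

Both error terms are zero for absorbed copies, which we omit from the sums below.

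By (2) and Lemma 6(ii),

$$|\Psi_\kappa|\,\|\omega'\|_\kappa^2\le2^{|M|}N(M;\omega')\le Ch^2\,2^{|M|}N(M;\omega)\le Ch^2\,2^\xi\,|\Psi_\kappa|\,\|\omega\|_\kappa^2.$$

Since $h\le n^{-32/q}$ and $\xi=O(\sqrt L)$, we get $\|\omega'\|_\kappa\le\frac12\|\omega\|_\kappa$ for large $n$. Also, $\|\omega''\|_\kappa^2\le n\sum_i(\omega_i'')^2$.

Keep only the terms $\psi\in\mathcal G$ in (1). The triangle inequality gives

$$\mathcal V\ge\frac18\|\omega\|_\kappa^2\sum_{\psi\in\mathcal G}\Theta_\psi^2-Cn^{-47}\sum_i(1+x_i)^C.$$

By (10), Lemma 6(iii), and Lemma 3(iii), the first term is at least $n^{-516q^{-1/3}}\Sigma$ for large $n$. By (6), the moments of the $x_i$ are bounded uniformly in $t$. Consequently,

$$E[\mathcal V]\ge n^{-516q^{-1/3}}\big(E[\Sigma]-1\big)-Cn^{-46}.$$

Each copy has the correct law, so $E[\omega_i^{2q+1}]$ is the subprobability density at 0 of $X_{t+2q}$ in the original numbering. By Lemma 3(iii), it is at least $C^{-1}c_0^{t/2}$. Jensen's inequality gives $E[\Sigma]\ge C^{-1}ne^{-C_1t}$, with $C_1=\max(1,\ln(1/c_0))$.

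For $t\le(\ln n)/(2C_1)$, this is at least $C^{-1}\sqrt n$. If $q\ge516^3$, the two subtracted terms are therefore negligible. For large $n$,

$$\operatorname{var}[\bar Y_n]\ge e^{-C_1t}\,n^{-1-517q^{-1/3}}.$$

Since $q=\lfloor(d-1)/8\rfloor$, this proves (b). □

### 4.6 Summary and Remaining Questions

In the regenerative experiments of [9], a 256-fold increase in $n$ multiplies the variance reduction factors by between 16 and 61. For the Sobol' rows, this agrees with Theorem 3(a), which gives a gain of order at least $\sqrt n$. Theorem 3(b) shows that, when the copies are sorted only every $d$ steps, the best exponent available to a scrambled scheme tends to the MC exponent as $d$ grows. This is an asymptotic statement. The constants $C_0$ and $d_0$ are large, and we do not claim that the power $d^{-1/3}$ is sharp.

Both lower bounds concern the sample average for the given transition functions. They do not apply to conditioning, importance sampling, or control variates, which change the integrand or the estimator. Theorem 3(b) also uses the covariance structure of scrambling. Randomly shifted lattice rules are covered by Theorem 2 in the minimax sense, but we have not proved the corresponding bound for a single fixed queue. It would also be interesting to find the exact subpolynomial gain that classical RQMC can achieve for the $M/M/1$ queue.

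## References

1. R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.
2. J. Beck and W. W. L. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.
3. J. Du, J. Dick, Z. Pan, and H. Zhu. Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431, 2026.
4. M. Gerber and N. Chopin. Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society, Series B*, 77(3):509–579, 2015.
5. Z. He and X. Wang. On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. *SIAM Journal on Numerical Analysis*, 53(5):2488–2503, 2015.
6. V. N. P. Ho and A. B. Owen. Walk on spheres and Array-RQMC. arXiv:2605.12844, 2026.
7. P. Kritzer, F. Y. Kuo, D. Nuyens, and M. Ullrich. Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. *Journal of Approximation Theory*, 240:96–113, 2019.
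8. C. Lécot and B. Tuffin. Quasi-Monte Carlo methods for estimating transient measures of discrete time Markov chains. In *Monte Carlo and Quasi-Monte Carlo Methods 2002*, pages 329–343. Springer-Verlag, 2004.
9. P. L'Ecuyer, C. Lécot, and B. Tuffin. Randomized quasi-Monte Carlo simulation of Markov chains with an ordered state space. In *Monte Carlo and Quasi-Monte Carlo Methods 2004*, pages 331–342. Springer-Verlag, 2006.
10. P. L'Ecuyer, C. Lécot, and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56(4):958–975, 2008.
11. J. Matoušek. On the $L_2$-discrepancy for anchored boxes. *Journal of Complexity*, 14:527–556, 1998.
12. A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 34(5):1884–1910, 1997.
13. T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum of Mathematics, Pi*, 4:e8, 2016.
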